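# Non-exchangeable Conformal Prediction under Gradual Drift: How Total Coverage Gaps Accumulate

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction loses coverage when the distribution of nonconformity scores changes. Correia and Louizos measure this loss for a single shift by the total coverage gap, the coverage error averaged over all target rates. A deployed model, however, meets a long sequence of small shifts. We ask how their gaps accumulate, and how well recalibration can keep up. The square root of the gap turns out to be a metric, and no larger power is. Hence $t$ shifts of gap $\varepsilon$ produce a gap of at most $t^2\varepsilon$, and this bound is attained. With one labeled example per step, and drift that may depend on the past, we prove that the minimax calibration-conditional gap is of order $\varepsilon^{2/9}$. Weights learned from the ranks of the scores attain this rate. The best fixed weights attain only $\varepsilon^{1/5}$, even on independent data.

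## 1 Introduction

The guarantees of conformal prediction (CP) [18] rest on exchangeability, which fails when the data drift. The usual remedy is to calibrate on a recent window or to discount old examples [3, 10, 11]. Its analysis measures drift in total variation or Kolmogorov distance. These distances add up along a sequence of shifts, and a drift of $\kappa$ per step leads to a coverage error of order $\kappa^{1/3}$.

Correia and Louizos [5] proposed a measure of shift that is specific to CP, the *total coverage gap*. It is never larger than either distance, and it can be much smaller. They bound it for one calibration distribution and one test distribution, and they learn calibration weights that reduce it.

We ask the corresponding question for many shifts. *If each step has total coverage gap at most $\varepsilon$, how small a gap can be maintained?* Our contributions are as follows.

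1. We find the sharp rule for combining gaps: their square roots satisfy the triangle inequality.
2. We show that the minimax gap under drift $\varepsilon$ is of order $\varepsilon^{2/9}$, without logarithmic factors. An explicit reweighting attains it. The guarantees of [10, 11] give only $\varepsilon^{1/6}$ under this drift condition, and they assume independence.
3. We show that fixed weights have exact rate $\varepsilon^{1/5}$, so learned weights are polynomially better. This separation holds already for independent data. For such data we also prove a lower bound of order $\varepsilon^{2/7}$, which rules out the familiar exponent $1/3$.

Section 2 fixes notation, Section 3 states the results, and Section 4 constructs the weights. Related work, limitations and conclusions occupy Sections 5 to 7. All proofs are in Appendix A.

## 2 Background

### 2.1 Conformal Prediction and the Total Coverage Gap

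A score function $s$ and a threshold $q$ define the prediction set $\{y:s(x,y)\le q\}$. Its coverage depends only on the law of the score, so $P,Q,R$ will denote probability measures on $\mathbb R$. We write $u=1-\alpha$ for the target coverage. The CDF $F_P$ and the quantile function $F_P^{-1}$ satisfy

$$F_P^{-1}(u)\le x\iff u\le F_P(x),\qquad 0<u<1. \tag{1}$$

Calibrating on $P$ and testing on $Q$ gives the coverage error $d_{P,Q}(u)=F_Q(F_P^{-1}(u))-u$. For $p\ge1$ let

$$\Delta_p(P,Q)=\int_0^1|d_{P,Q}(u)|^p\,du,\qquad \Delta=\Delta_1 .$$

We call $\Delta$ the total coverage gap. If $P$ is atomless, then

$$\Delta_p(P,Q)=\int|F_P-F_Q|^p\,dP. \tag{2}$$

Thus $\Delta$ is the weighted CDF distance in Theorem 3.2 of [5]. For atomless $P$ and $Q$, it is also the limit of the gap defined in [5] as the calibration set grows.

Given scores $S_1,\dots,S_T$ and a probability vector $w$, weighted split CP uses the quantiles of $\hat P^w=\sum_t w_t\delta_{S_t}$ as thresholds. Conditionally on the calibration data, its total coverage gap under $Q$ is $\Delta(\hat P^w,Q)$.

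### 2.2 Optimal Transport on the Line

On $\mathbb R$, the Wasserstein distance $W_1$ is the $L^1$ distance between quantile functions, and also between CDFs. Since $F_Q\circ F_P^{-1}$ is nondecreasing,

$$\Delta(P,Q)=W_1\big((F_Q)_\sharp P,\ \mathrm{Unif}[0,1]\big). \tag{3}$$

The pushforward depends on $Q$, so $\Delta$ does not inherit the triangle inequality of $W_1$. We will also use the optimality of monotone matchings in the following form: sorting two vectors does not increase their $\ell^1$ distance.

## 3 Theoretical Results

Throughout, $c$ and $C$ are positive absolute constants. We write $f\asymp g$ when $cg\le f\le Cg$, and $|B|$ for the Lebesgue measure of a set $B$.

### 3.1 A Triangle Inequality for the Total Coverage Gap

We begin with an example. For $0\le a\le1$, let $M_a$ be Lebesgue measure on $[-1,-1+a]\cup[a,1]$. As $a$ grows, mass crosses an empty region of score space. For $a<a'$, the error $d_{M_a,M_{a'}}(u)$ equals $a'-u$ on $(a,a']$ and vanishes elsewhere. Hence

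$$\Delta_p(M_a,M_{a'})=\frac{(a'-a)^{p+1}}{p+1}. \tag{4}$$

Two equal steps along this family produce four times the gap of one step. No other family is worse.

**Theorem 3.1.** *For every $p\ge1$ and all $P,Q,R$,*

$$\Delta_p(P,R)^{\frac1{p+1}}\le\Delta_p(P,Q)^{\frac1{p+1}}+\Delta_p(Q,R)^{\frac1{p+1}} .$$

*On atomless measures, $\Delta_p^{1/(p+1)}$ is a metric, no larger power of $\Delta_p$ is a metric, and $\|F_P-F_Q\|_\infty^{p+1}\le(p+1)\Delta_p(P,Q)$.*

For $p=2$, this says that the cube root of the Cramér–von Mises functional is a metric. For $p=1$, it gives the accumulation law.

**Corollary 3.2.** *If $\Delta(P_i,P_{i+1})\le\varepsilon$ for $0\le i<t$, then $\Delta(P_0,P_t)\le t^2\varepsilon$. Whenever $t^2\varepsilon\le1/2$, equality holds for $P_i=M_{i\sqrt{2\varepsilon}}$.*

### 3.2 The Minimax Gap under Gradual Drift

**Definition 3.3 (Drifting stream).** A *stream* is a sequence of scores $S_1,\dots,S_{T+1}$, adapted to a filtration $(\mathcal F_t)$, such that the conditional law $P_t$ of $S_t$ given $\mathcal F_{t-1}$ is almost surely atomless. We write $F_t=F_{P_t}$. The stream has *drift $\varepsilon$* if

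$$\mathbb E\,\Delta(P_t,P_{t+1})\le\varepsilon\quad\text{for all }t\le T.$$

It is *independent* if the laws $P_t$ are deterministic.

Allowing $P_t$ to depend on the past covers models that are updated online and populations that react to earlier outcomes.

A *calibration rule* is a measurable, possibly randomized, map from $S_1,\dots,S_T$ to thresholds $\hat q(u)\in[-\infty,\infty]$ for $0<u<1$. Its *risk* is the expected calibration-conditional total coverage gap,

$$\mathbb E\int_0^1|F_{T+1}(\hat q(u))-u|\,du .$$

The absolute value must be inside the expectation, since otherwise a random choice between $\pm\infty$ would have zero risk. A rule has *fixed weights* if it returns the quantiles of $\hat P^w$ for a deterministic $w$. Sliding windows and exponential discounting are examples.

**Theorem 3.4.** *Let $0<\varepsilon\le1$ and $T\ge1/\varepsilon$.*

*(a) The minimax risk over streams with drift $\varepsilon$ is $\asymp\varepsilon^{2/9}$.*

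*(b) The minimax risk of rules with fixed weights is $\asymp\varepsilon^{1/5}$. A single independent stream gives the lower bound for all $w$ at once.*

*(c) The minimax risk over independent streams with drift $\varepsilon$ lies between $c\,\varepsilon^{2/7}$ and $C\varepsilon^{2/9}$.*

Part (a) is the case $p=1$ of a result in which the drift is measured in $L^p$ and the risk is unchanged.

**Theorem 3.5.** *Let $p\ge1$, $0<\varepsilon\le1$ and $T\ge1/\varepsilon$. Over streams with $\mathbb E\,\Delta_p(P_t,P_{t+1})\le\varepsilon^p$ for all $t\le T$, the minimax risk is*

$$\asymp\ \varepsilon^{2p/(6p+3)},$$

*with constants independent of $p$.*

As $p\to\infty$, the condition becomes a bound on the Kolmogorov distance, and the exponent increases to the known value $1/3$.

## 4 Learning

We first explain the weights informally. Call $U_t=F_t(S_t)$ the *level* of $S_t$. The levels are unobserved. Each $U_t$ is uniform and independent of $\mathcal F_{t-1}$, so they are i.i.d.

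Split the recent past into $K$ blocks of $n\approx\varepsilon^{-1/3}$ scores. Across two consecutive blocks the accumulated gap is of order $n^2\varepsilon\approx1/n$, the spacing between levels. The scores of the two blocks therefore interleave almost as their levels do. This interleaving reveals the *difference* between the sampling errors of the two blocks.

The sampling errors of all $K$ blocks average to about $(Kn)^{-1/2}$. By summing the observed differences, we can estimate the error of the last block and remove it by reweighting. The drift then costs $K/n$, whereas pooling the blocks can cost $K^2/n$ by Corollary 3.2. Balancing $K/n$ against $(Kn)^{-1/2}$ gives $K=n^{1/3}$ and a risk of $n^{-2/3}=\varepsilon^{2/9}$.

Algorithm 1 implements this idea. It averages over bins of ranks to control a nonlinear remainder, and it runs in time $O(K^4\log K)$.

---

**Algorithm 1: Learning Weights from the Ranks of Consecutive Blocks**

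**Input:** an integer $K\ge2$ and the last $K^4$ scores.

1. Set $n=K^3$, $b=K^2$ and $\pi_i=i/(n+1)$. Let $I_j=\{(j-1)b+1,\dots,jb\}$ for $1\le j\le K$.
2. Split the scores into $K$ consecutive blocks of size $n$, the most recent being block $K$. Sort block $k$ as $S_{k,1}<\dots<S_{k,n}$.
3. For $k<K$, let $H_{k,i}$ be the fraction of block $k+1$ that is at most $S_{k,i}$. Set
$$A_{k,j}=\frac1b\sum_{i\in I_j}(H_{k,i}-\pi_i),\qquad \tilde c_j=-\frac1K\sum_{k=1}^{K-1}k\,A_{k,j}.$$
4. For $0<j<K$, let $\hat c_j$ be $\tilde c_j$ clipped to $[-\frac1{2K},\frac1{2K}]$. Set $\hat c_0=\hat c_K=0$.
5. For $i\in I_j$, set $w_i=\dfrac1n+\dfrac{\hat c_j-\hat c_{j-1}}b$.

**Output:** the quantiles of $\hat P^w=\sum_{i=1}^n w_i\,\delta_{S_{K,i}}$.

---

The weights lie in $[0,2/n]$ and sum to one. Older scores receive no weight and serve only to determine the weights of the last block.

**Theorem 4.1.** *For every stream with $T\ge K^4$ and every $p\ge1$, the risk of Algorithm 1 is at most*

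$$C\Big(K^{-2}+K^{-3}(16K^6)^p\,\Sigma\Big),\qquad\text{where }\ \Sigma=\sum_{t=T-K^4+1}^{T}\mathbb E\,\Delta_p(P_t,P_{t+1}).$$

*In particular, under drift $\varepsilon$ the risk is at most $C(K^{-2}+K^7\varepsilon)$.*

## 5 Related Work

The total coverage gap, and the proposal to reduce it by learning weights on calibration scores, are due to Correia and Louizos [5]. Their weights use unlabeled data from one test distribution, while ours use a labeled stream. Barber et al. [3] analyze fixed weights through total variation. Theorem 3.4(b) gives the exact price of fixing the weights when drift is measured as in [5].

The closest results on drift are those of Han et al. [10] and Liang et al. [11]. For independent data with Kolmogorov drift $\kappa$ per step, both obtain training-conditional error of order $\kappa^{1/3}$ up to logarithms, and [11] proves matching regret lower bounds. Their methods adapt to unknown drift, which ours does not. A bound $\Delta\le\varepsilon$ yields only $\kappa\le\sqrt{2\varepsilon}$, which explains the rate $\varepsilon^{1/6}$ quoted above. Cube-root rates are also classical in learning under drift [4, 13]. Adaptive conformal inference [7] controls long-run coverage frequencies, a different target whose cost is studied in [9].

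The functional (2) with $p=1$ underlies an $L^1$ version of the Cramér–von Mises test [15], and a form of (3) appears in [1]. We have not found Theorem 3.1 in the literature. Its proof passes through a tail inequality of the kind used in Menger spaces [16].

Our proofs borrow three further ideas. Compressed mass is cheap to move, which is also the mechanism behind the vanishing geodesic distances of Michor and Mumford [14]. Our remainder term is of Bahadur type [2], and the gain from averaging such terms goes back to Vervaat [17]. Finally, we use a lemma of Gravin et al. [8] to reduce arbitrary calibration rules to rules that see only ranks.

## 6 Discussion

**Independent data.** The matching lower bound in Theorem 3.4(a) uses drift that reacts to past scores. For independent streams we have not determined the exact exponent. We show only that it lies between $2/9$ and $2/7$.

**Limitations.** The choice of $K$ requires knowing $\varepsilon$ up to a constant factor. The guarantee is an average over target rates and does not single out one $\alpha$. The results are worst-case rates with unoptimized constants, and we report no experiments. The hard instances have disconnected supports, so regularity assumptions on the scores may permit faster rates.

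## 7 Conclusion

Total coverage gaps combine through their square roots, so small shifts can compound quadratically. Fixed weights pay for this compounding over their whole window. Weights learned by comparing neighboring blocks pay for it only between neighbors, and they attain the minimax rate $\varepsilon^{2/9}$.

## A Proofs

### A.1 The Triangle Inequality

**Proof of Theorem 3.1.** Fix $a,b>0$ and $u\in(0,1)$, and put $x=F_P^{-1}(u)$.

Suppose $d_{P,R}(u)\ge a+b$ and $d_{P,Q}(u)<a$. Then $u+a<1$, and (1) gives $x<F_Q^{-1}(u+a)$. Hence $d_{Q,R}(u+a)\ge F_R(x)-u-a\ge b$. By translation invariance of Lebesgue measure,

$$|\{d_{P,R}\ge a+b\}|\le|\{d_{P,Q}\ge a\}|+|\{d_{Q,R}\ge b\}| .$$

Suppose instead that $d_{P,R}(u)\le-a-b$ and $d_{P,Q}(u)>-a$. Then $u-a>0$ and $F_Q^{-1}(u-a)\le x$, so $d_{Q,R}(u-a)\le-b$. This gives the same inequality for lower tails. Adding the two,

$$\big|\{|d_{P,R}|\ge a+b\}\big|\le\big|\{|d_{P,Q}|\ge a\}\big|+\big|\{|d_{Q,R}|\ge b\}\big| .$$

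Take $a=\lambda r$ and $b=(1-\lambda)r$ with $0<\lambda<1$, and integrate against $pr^{p-1}dr$. We obtain

$$\Delta_p(P,R)\le\lambda^{-p}\Delta_p(P,Q)+(1-\lambda)^{-p}\Delta_p(Q,R).$$

The infimum of $\lambda^{-p}A+(1-\lambda)^{-p}B$ over $\lambda$ is $(A^{1/(p+1)}+B^{1/(p+1)})^{p+1}$. This proves the inequality.

Now let $P$ and $Q$ be atomless. The function $g=F_P-F_Q$ is continuous, has bounded variation and vanishes at $\pm\infty$. The chain rule gives $\int|g|^p\,dg=0$, so $\Delta_p$ is symmetric by (2).

If $F_Q(x)-F_P(x)=\kappa>0$, then $d_{P,Q}(u)\ge F_Q(x)-u$ for $F_P(x)<u<F_Q(x)$. Hence $\Delta_p(P,Q)\ge\kappa^{p+1}/(p+1)$. Symmetry handles the other sign, and definiteness follows.

Finally, (4) applied to $M_0,M_{1/2},M_1$ rules out every larger power. ∎

Corollary 3.2 follows by induction and (4).

### A.2 Displacement of Past Scores

The laws $P_t$ may depend on past scores, so we need an analogue of Corollary 3.2 that holds at the observed scores themselves.

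**Lemma A.1.** *Consider $N+1$ consecutive times of a stream, relabeled $1,\dots,N+1$. Let $D_s=\max_{s\le t\le N+1}|F_t(S_s)-U_s|$. For every $p\ge1$,*

$$\sum_{s=1}^N\mathbb E D_s\le61+4(4N^2)^p\sum_{t=1}^N\mathbb E\,\Delta_p(P_t,P_{t+1}).$$

*Proof.* Write $d_t=d_{P_t,P_{t+1}}$. Fix $r\in[1/N,1]$, put $\sigma=r/(4N)$, and define the random set

$$B_r=\bigcup_{t=1}^N\big(\{d_t\ge\sigma\}-t\sigma\big)\cup\big(\{d_t\le-\sigma\}+t\sigma\big).$$

Since $|B_r|\le\sum_t|\{|d_t|\ge r/(4N)\}|$, we have

$$\int_{1/N}^1|B_r|\,dr\le4N\sum_t\int|d_t|\,\mathbf 1\Big\{|d_t|\ge\tfrac1{4N^2}\Big\}\,du\le4N(4N^2)^{p-1}\sum_t\Delta_p(P_t,P_{t+1}). \tag{5}$$

We claim that if $D_s>r$, then $B_r$ contains $(U_s,U_s+r/2)$ or $(U_s-r/2,U_s)$.

Suppose $F_t(S_s)>U_s+r$ for some $t>s$, and let $v\in(U_s,U_s+r/2)$. Then $F_s(S_s)<v+s\sigma$. Since $t\sigma\le r/2$, we also have $F_t(S_s)>v+t\sigma$. So for some $k\in[s,t-1]$, the number $u=v+k\sigma$ satisfies

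$$F_k(S_s)<u,\qquad F_{k+1}(S_s)\ge u+\sigma .$$

Thus $0<u<1$, and $S_s<F_k^{-1}(u)$ by (1). It follows that $d_k(u)\ge\sigma$, and so $v\in B_r$.

If instead $F_t(S_s)<U_s-r$, let $v\in(U_s-r/2,U_s)$. Some $u=v-k\sigma$ then satisfies $F_k(S_s)>u$ and $F_{k+1}(S_s)\le u-\sigma$. By (1), $d_k(u)\le-\sigma$, and again $v\in B_r$. This proves the claim.

Partition $\mathbb R$ into cells $[ir/4,(i+1)r/4)$. Mark a cell if it contains some $U_s$ with $D_s>r$. By the claim, every marked cell has a neighbor whose interior lies in $B_r$. There are therefore at most $8|B_r|/r$ marked cells.

Let $N_J$ count the levels $U_1,\dots,U_N$ in cell $J$, and put $\mu=Nr/4$. Bounding $N_J$ by $2\mu+(N_J-2\mu)_+$ on marked cells gives

$$\#\{s:D_s>r\}\le4N|B_r|+\sum_J(N_J-2\mu)_+ .$$

Each $N_J$ is binomial with mean at most $\mu$. Since $x_+\le2^x$,

$$\mathbb E(N_J-2\mu)_+\le e^\mu4^{-\mu}\le e^{-\mu/3}.$$

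At most $5/r\le5N$ cells meet $[0,1]$. Therefore

$$\mathbb E\,\#\{s:D_s>r\}\le4N\,\mathbb E|B_r|+5Ne^{-Nr/12}.$$

Integrate over $r\in[1/N,1]$ and apply (5). The exponential term contributes at most $60$, and the range $r<1/N$ contributes at most $1$. ∎

### A.3 Fixed Weights

**Proof of Theorem 3.4(b).** For the upper bound, put uniform weights on the last $N=\lfloor\varepsilon^{-2/5}\rfloor$ scores. The empirical measure of their levels is at expected $W_1$ distance at most $1/(2\sqrt N)$ from the uniform law. By (3) and Lemma A.1, the risk is at most

$$\frac1{2\sqrt N}+\frac{61}N+16N^2\varepsilon\le C\varepsilon^{1/5}.$$

For the lower bound, the class of streams grows with $\varepsilon$. It therefore suffices to treat $\varepsilon$ below an absolute constant, with $T$ arbitrary. Let $L=\lceil\varepsilon^{-2/5}\rceil$ and

$$P_t=M_{a_t},\qquad a_t=\sqrt{2\varepsilon}\,(t-T-1+L)_+,\qquad a:=a_{T+1}\le\tfrac12 .$$

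This independent stream has drift $\varepsilon$ by (4). The value $F_{T+1}(S_t)$ equals $a$ if $a_t<U_t\le a$, and equals $U_t$ otherwise. By (3), the risk of weights $w$ is $\int_0^1\mathbb E|G(v)-v|\,dv$, where

$$G(v)=\sum_tw_t\mathbf 1\{F_{T+1}(S_t)\le v\}.$$

Let $\omega$ be the total weight of the times $t\le T+1-L$. For $v<a$ we have $\mathbb EG(v)\le(1-\omega)v$. So the risk is at least $\omega a^2/2\ge\omega\varepsilon^{1/5}$.

For $v\in[\frac12,\frac34]$, put $Z=G(v)-v=\sum_tw_t(\mathbf 1\{U_t\le v\}-v)$. Then $\mathbb EZ^2\ge\frac3{16}\|w\|_2^2$ and $\mathbb EZ^4\le3\|w\|_2^4$. By the Hölder and Cauchy–Schwarz inequalities,

$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge c\|w\|_2\ge\frac{c(1-\omega)}{\sqrt L}.$$

So the risk is also at least $c(1-\omega)\varepsilon^{1/5}$. One of $\omega$ and $1-\omega$ is at least $1/2$. ∎

### A.4 Upper Bound for the Learned Weights

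Let $U_{k,1}<\dots<U_{k,n}$ be the sorted levels of block $k$, and let $G_k$ be their empirical CDF. Scores and levels are sorted separately, so $U_{k,i}$ need not be the level of $S_{k,i}$. Define

$$c_{k,j}=\frac1b\sum_{i\in I_j}(U_{k,i}-\pi_i),\qquad \rho_{k,j}=\frac1b\sum_{i\in I_j}\big(G_{k+1}(U_{k,i})-U_{k,i}+U_{k+1,i}-\pi_i\big).$$

The moments of uniform order statistics give $\mathbb Ec_{k,j}=0$ and $\mathbb Ec_{k,j}^2\le1/(4n)$.

**Lemma A.2.** *Given the levels of blocks $1,\dots,k$, the variable $\rho_{k,j}$ has mean zero. Moreover, $\mathbb E\rho_{k,j}^2\le8K^{-5}$.*

*Proof.* The first claim follows from $\mathbb EG_{k+1}(v)=v$ and $\mathbb EU_{k+1,i}=\pi_i$.

For the second, write $I_j=\{l+1,\dots,l+b\}$ and $\beta=b/n$. Let $x$ be the level of the first observation in block $k+1$. Let $Y_1<\dots<Y_{n-1}$ be the other levels of that block, and put $Y_0=0$ and $Y_n=1$. Then

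$$U_{k+1,i}=Y_{i-1}+\big|[0,x]\cap[Y_{i-1},Y_i]\big| .$$

Up to a term that does not depend on $x$, we thus have $b\rho_{k,j}=g_0(x)-g_2(x)$, where

$$g_0(x)=\big|[0,x]\cap[Y_l,Y_{l+b}]\big|,\qquad g_2(x)=\int_0^\beta\mathbf 1\{U_{k,\,l+\lceil nz\rceil}<x\}\,dz .$$

The Efron–Stein inequality [6] bounds the variance of a function of independent variables by the sum of its expected variances in each coordinate. Applied conditionally on block $k$, it gives

$$\mathbb E\rho_{k,j}^2\le\frac n{b^2}\,\mathbb E\int_0^1(g_0-g_2)^2\,dx. \tag{6}$$

We compare both functions with $g_1(x)=\int_0^\beta\mathbf 1\{Y_l+z<x\}\,dz$.

First, $|g_0-g_1|\le|Y_{l+b}-Y_l-\beta|$. Since $Y_{l+b}-Y_l\sim\mathrm{Beta}(b,n-b)$, the right side has second moment at most $\beta/n$.

Second, let

$$\eta=\sup_{0<z\le\beta}|U_{k,\,l+\lceil nz\rceil}-Y_l-z|\le|Y_l-l/n|+\|G_k-\mathrm{id}\|_\infty .$$

We have $\mathbb E(Y_l-l/n)^2\le1/(4n)$. The bound $\mathbb P(\|G_k-\mathrm{id}\|_\infty>y)\le2e^{-2ny^2}$ of [12] gives $\mathbb E\|G_k-\mathrm{id}\|_\infty^2\le1/n$. Hence $\mathbb E\eta^2\le3/n$.

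Now $g_1(x-\eta)\le g_2(x)\le g_1(x+\eta)$ and $g_1$ is 1-Lipschitz, so $|g_1-g_2|\le\eta$. By Fubini's theorem, $\int|g_1-g_2|\le\beta\eta$. Therefore $\mathbb E\int(g_1-g_2)^2\le3\beta/n$.

Substituting both estimates in (6) gives $\mathbb E\rho_{k,j}^2\le8\beta/b^2=8K^{-5}$. ∎

**Proof of Theorem 4.1.** Put $\Lambda=K^{-2}+K^{-3}(16K^6)^p\Sigma$.

*Step 1: replacing scores by levels.* Let $H^*_{k,i}=G_{k+1}(U_{k,i})$, and define $A^*_{k,j}$ from $H^*$ as in Algorithm 1.

For $s<t$, almost surely $\mathbf 1\{S_t\le S_s\}=\mathbf 1\{U_t\le F_t(S_s)\}$. Since $U_t$ is uniform given $\mathcal F_{t-1}$,

$$\mathbb E\big|\mathbf 1\{S_t\le S_s\}-\mathbf 1\{U_t\le U_s\}\big|=\mathbb E|F_t(S_s)-U_s| .$$

Let $s$ range over block $k$ and $t$ over block $k+1$. The vectors $(H_{k,i})_i$ and $(H^*_{k,i})_i$ are the sorted versions of

$$\Big(\frac1n\sum_t\mathbf 1\{S_t\le S_s\}\Big)_s\quad\text{and}\quad\Big(\frac1n\sum_t\mathbf 1\{U_t\le U_s\}\Big)_s .$$

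Sorting does not increase $\ell^1$ distances. So $\sum_i\mathbb E|H_{k,i}-H^*_{k,i}|\le\sum_s\mathbb ED_s$, where $D_s$ is defined as in Lemma A.1 for these two blocks, with $N=2n$. Each time step belongs to at most two such pairs of blocks. Summing over $k$,

$$\frac1K\sum_{j=1}^K\sum_{k=1}^{K-1}\mathbb E|A_{k,j}-A^*_{k,j}|\le\frac{61K+8(16n^2)^p\Sigma}n\le61\Lambda. \tag{7}$$

*Step 2: estimating the sampling error of the last block.* By definition, $A^*_{k,j}=c_{k,j}-c_{k+1,j}+\rho_{k,j}$. Summation by parts gives

$$\tilde c_j-c_{K,j}=-\frac1K\sum_{k=1}^Kc_{k,j}-\sum_{k=1}^{K-1}\frac kK\rho_{k,j}-\sum_{k=1}^{K-1}\frac kK\big(A_{k,j}-A^*_{k,j}\big).$$

The first term is an average of independent centered variables, so its $L^2$ norm is at most $1/(2\sqrt{Kn})=K^{-2}/2$. By Lemma A.2, the second is a sum of martingale differences with $L^2$ norm at most $3K^{-2}$. The third is controlled by (7).

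For $0<j<K$, clipping increases the error by at most $(|c_{K,j}|-\frac1{2K})_+\le\frac K2c_{K,j}^2$. This has mean at most $K^{-2}/8$. Altogether,

$$\frac1K\sum_{j=1}^{K-1}\mathbb E|\hat c_j-c_{K,j}|\le C\Lambda. \tag{8}$$

*Step 3: from bins to single ranks.* Let $e_i=U_{K,i}-\pi_i$, with $e_0=e_{n+1}=0$. Differences of uniform order statistics have Beta laws, which gives $\mathbb E(e_i-e_{i'})^2\le|i-i'|/n^2$.

Set $c_{K,0}=0$ and, in this step only, replace $c_{K,K}$ by $0$. For $i\in I_j$ and $j'\in\{j-1,j\}$, the number $c_{K,j'}$ is then an average of values $e_{i'}$ with $|i-i'|\le2b$. Hence

$$\mathbb E|e_i-c_{K,j'}|\le\sqrt{2b}/n=\sqrt2\,K^{-2}.$$

Let $\bar w_i=w_1+\dots+w_i$. For $i\in I_j$, the difference $\bar w_i-i/n$ is a convex combination of $\hat c_{j-1}$ and $\hat c_j$. So

$$|U_{K,i}-\bar w_i|\le\frac1n+|e_i-\hat c_{j-1}|+|e_i-\hat c_j| .$$

Together with (8), this gives $\frac1n\sum_i\mathbb E|U_{K,i}-\bar w_i|\le C\Lambda$.

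*Step 4: the risk.* The vector $(F_{T+1}(S_{K,i}))_i$ is sorted. The sorting inequality and Lemma A.1, applied to the last block, give

$$\frac1n\sum_i\mathbb E|F_{T+1}(S_{K,i})-U_{K,i}|\le C\Lambda .$$

Finally, since $0\le w_i\le2/n$,

$$\Delta(\hat P^w,P_{T+1})=\sum_{i=1}^n\int_{\bar w_{i-1}}^{\bar w_i}|F_{T+1}(S_{K,i})-u|\,du\le\frac2n+\frac2n\sum_{i=1}^n|F_{T+1}(S_{K,i})-\bar w_i| .$$

The right side has expectation at most $C\Lambda$. ∎

### A.5 Lower Bounds for All Calibration Rules

Fix an integer $K\ge384$, and put $r=K^{-2}$ and $\nu=K^{-6}$. For $\theta\in\{0,1\}$ and $t\le T+1$, define CDFs on $[0,1]$ by

$$\Phi_t^\theta(v)=v+\theta\,\nu\,(t-T-1+K^4)_+\,v(1-v),$$

extended by $0$ and $1$ outside $[0,1]$. Their densities lie in $[\frac12,2]$. Also $\|\Phi^\theta_{t+1}-\Phi^\theta_t\|_\infty\le\nu/4$ and $\Phi^1_{T+1}(v)=v+rv(1-v)$.

Let $V_t^\theta$ be independent variables with CDFs $\Phi^\theta_t$. Bounding each Kullback–Leibler divergence by the $\chi^2$ divergence, the total divergence of $(V^1_t)_{t\le T}$ from $(V^0_t)_{t\le T}$ is at most $\sum_{0\le i<K^4}i^2\nu^2/3\le1/9$. By Pinsker's inequality,

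$$\mathrm{TV}\big((V^0_t)_{t\le T},\,(V^1_t)_{t\le T}\big)\le\tfrac14. \tag{9}$$

The laws $\Phi^1_t$ drift by order $\nu$ per step, which is too fast for our purpose. We will build streams with much smaller drift whose ranks reveal little beyond the $V_t$. The next lemma shows that hiding the ranks is enough.

Its proof uses Lemma 2.4 of [8], which states the following. *For every $M$ and $\eta>0$, there is a random strictly increasing map $\psi$ from $\{0,\dots,M-1\}$ to a finite set of integers such that the images of any two increasing tuples of equal length have laws within total variation $\eta$.*

**Lemma A.3.** *Let $m\ge K^3$, and fix real numbers $z_0<\dots<z_m$. For each $\theta\in\{0,1\}$, suppose we are given a stream in which $(S_1,\dots,S_T)$ has a density with bounded support, and*

$$F_{T+1}(z_j)=\Phi^\theta_{T+1}(j/m)\quad\text{almost surely, for }0\le j\le m .$$

*Suppose the two laws of the relative order of $(S_1,\dots,S_T,z_0,\dots,z_m)$ are within total variation $1/2$. Then every rule has risk at least $r/192$ on some deterministic, strictly increasing transform of one of the two streams.*

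Such a transform preserves atomlessness and independence. By (2), it also preserves every $\Delta_p(P_t,P_{t+1})$.

*Proof.* The hypothesis forces $S_{T+1}\in[z_0,z_m]$. After an affine map, all scores and all $z_j$ therefore lie in $[0,1)$. Take $\psi$ as above with $\eta=1/16$, independently of the streams, and put

$$\Psi(x)=\psi(\lfloor Mx\rfloor)+Mx-\lfloor Mx\rfloor .$$

This map is strictly increasing. Let $O$ be the image under $\Psi$ of $(S_1,\dots,S_T,z_0,\dots,z_m)$. We first compare the two laws of $O$.

Replace the density of $(S_1,\dots,S_T)$ by its average on each grid cube of side $1/M$. This changes the law by $o(1)$ in total variation as $M\to\infty$. The cell indices $\lfloor MS_t\rfloor$ keep their law, and the fractional parts of the $MS_t$ become i.i.d. uniform and independent of them.

With probability $1-o(1)$, the cell indices of the original $T+m+1$ points are distinct, and so have the same relative order as the points. Given distinct indices, their sorted images under $\psi$ have a law within $\eta$ of one fixed law. Up to an error $\eta+o(1)$, the vector $O$ is thus generated from the relative order by a kernel that does not depend on $\theta$. For large $M$, its two laws are within total variation $\frac12+2\eta+o(1)\le\frac34$.

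Run the rule on the transformed scores. Let $y(u)$ be the largest $j/m$ with $\Psi(z_j)\le\hat q(u)$, or $0$ if there is none. This is a function of $O$ and of the rule's own randomness. Under $\theta$, the coverage of $\hat q(u)$ is within $2/m$ of $\Phi^\theta_{T+1}(y(u))$. The total coverage gap is therefore at least $\ell_\theta-2/m$, where

$$\ell_\theta=\int_0^1|\Phi^\theta_{T+1}(y(u))-u|\,du .$$

For all $y,u\in[0,1]$,

$$ru(1-u)=\Phi^1_{T+1}(u)-u\le2|y-u|+|\Phi^1_{T+1}(y)-u| .$$

Hence $\ell_0+\ell_1\ge r/12$ for every outcome, and $\mathbb E_0\ell_0+\mathbb E_1\ell_1\ge(1-\frac34)\,r/12$. For some $\theta$ and some value of $\psi$, the risk is at least $r/96-2/m\ge r/192$. ∎

The next lemma shows that moving a few prescribed levels has a cost quadratic in the distance moved.

**Lemma A.4.** *Let $0=x_0\le\dots\le x_M=1$ and $0\le y_0\le\dots\le y_M\le1$, with $|x_i-y_i|\le d$ for all $i$. On $(x_{i-1},x_i)$, let $h_0(u)$ be $u$ clipped to $[y_{i-1},y_i]$. Then $\int_0^1|h_0-\mathrm{id}|\le Md^2$.*

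*If the $x_i$ are distinct, there is a continuous, nondecreasing, piecewise linear $h$ with $h(x_i)=y_i$, $|h-\mathrm{id}|\le d$ and $\int_0^1|h-\mathrm{id}|\le2Md^2$.*

*Proof.* On $(x_{i-1},x_i)$ we have $|h_0(u)-u|=(y_{i-1}-u)_++(u-y_i)_+$. This is at most $d$, and its integral is at most $d^2$.

For the second claim, put $h_0(x_i)=y_i$ and $\eta=\min\{d/2,\ \min_i(x_i-x_{i-1})/3\}$. Replace $h_0$ by its chords on the $2M$ intervals $[x_{i-1},x_{i-1}+\eta]$ and $[x_i-\eta,x_i]$. This preserves monotonicity and the bound $d$. It adds at most $2M\eta d\le Md^2$ to the integral. ∎

In the two constructions below, we fix $\theta$ and drop it from the notation.

**Proposition A.5.** *Every rule has risk at least $K^{-2}/192$ on some stream satisfying $\Delta_p(P_t,P_{t+1})\le36^pK^{-6p-3}$ almost surely, for all $t\le T$ and $p\ge1$.*

*Proof.* Let $m=K^3$, so that $m\nu=1/m$, and let $z_j=j/m$. Define

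$$\tau(v)=\max\{v-\nu,\ \lfloor mv\rfloor/m\},\qquad 0\le v\le1 .$$

This map is nondecreasing and fixes each $z_j$. It moves any other point to the left by at most $\nu$, and $m$ iterations bring every point to the grid $\{z_j\}$.

Start with $F_1=\Phi_1$. Given a continuous $F_t$, draw $S_t$ from it and set $V_t=\Phi_t^{-1}(F_t(S_t))$. The $V_t$ are then independent with CDFs $\Phi_t$. We maintain the identities

$$F_t(z_j)=\Phi_t(z_j),\qquad F_t(S_s)=\Phi_t\big(\tau^{t-s}(V_s)\big)\quad(s\le t). \tag{10}$$

To define $F_{t+1}$, consider the set

$$E_t=\{z_0,\dots,z_m\}\cup\{\tau^{t-s}(V_s):s\le t\}.$$

Points with $t-s\ge m$ lie on the grid, so $E_t$ has at most $2m+1$ elements. The assignment $\Phi_t(v)\mapsto\Phi_{t+1}(\tau(v))$ for $v\in E_t$ is nondecreasing, fixes $0$ and $1$, and moves each point by at most $3\nu$. Extend it to a map $h_t$ by the explicit construction in Lemma A.4, and put $F_{t+1}=h_t\circ F_t$.

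The function $F_{t+1}$ is a Lipschitz CDF supported on $[0,1]$, so the scores have a joint density. It satisfies (10) by construction. Since $F_{t+1}\circ F_t^{-1}=h_t$,

$$\Delta_p(P_t,P_{t+1})=\int_0^1|h_t-\mathrm{id}|^p\le(3\nu)^{p-1}\cdot4m(3\nu)^2\le36^pK^{-6p-3}.$$

Given the past, $F_t(S_t)$ is uniform. So it almost surely differs from $F_t(z_j)$ and from $F_t(S_s)$ for every $s<t$. By (10), almost surely

$$S_t<S_s\iff V_t<\tau^{t-s}(V_s),\qquad S_t<z_j\iff V_t<z_j .$$

The relative order is therefore the same function of $(V_t)_{t\le T}$ for both values of $\theta$. By (9) and (10), Lemma A.3 applies. ∎

**Proposition A.6.** *Every rule has risk at least $K^{-2}/192$ on some independent stream with drift $36K^{-7}$.*

*Proof.* Let $m=3K^5$ and $z_j=j$. From independent $V_t$ with CDFs $\Phi_t$, define

$$J_t=\big\lfloor m\big(V_t-(T+1-t)\nu\big)\big\rfloor,\qquad S_t=J_t+\Phi_t(V_t).$$

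Put $b_j(t)=\Phi_t\big(j/m+(T+1-t)\nu\big)$ for $j\in\mathbb Z$. Then $P_t$ is Lebesgue measure on the union of the intervals $j+[b_j(t),b_{j+1}(t)]$, of which at most $m+1$ have positive length. In particular, $F_{T+1}(z_j)=\Phi_{T+1}(j/m)$.

For $b_j(t)<u<b_{j+1}(t)$ we have $F_t^{-1}(u)=j+u$, and $F_{t+1}(j+u)$ is $u$ clipped to $[b_j(t+1),b_{j+1}(t+1)]$. Also $|b_j(t+1)-b_j(t)|\le3\nu$. The first part of Lemma A.4 gives

$$\Delta(P_t,P_{t+1})\le9(m+1)\nu^2\le36K^{-7}.$$

By (9), we can couple the two streams so that all $V_t$ with $t\le T$ agree with probability at least $3/4$. On that event the $J_t$ agree. They determine all comparisons except those between $S_s$ and $S_t$ with $J_s=J_t$. Consider such a pair with $s<t$.

- If $t\le T+1-K^4$, both scores are the same in the two streams.
- If $(t-s)\nu\ge2/m$, then $J_s=J_t$ forces $V_t<V_s-(t-s)\nu/2$. Since $\Phi_s'\ge1/2$, we get $\Phi_t(V_t)\le\Phi_s(V_t)+(t-s)\nu/4<\Phi_s(V_s)$. So $S_t<S_s$ in both streams.

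At most $K^4\cdot2/(m\nu)$ pairs of times fall under neither case. Under $\theta=0$, each of them has $J_s=J_t$ with probability at most $1/m$. These probabilities sum to at most $2K^{10}/m^2=2/9$.

The relative orders thus agree with probability at least $\frac34-\frac29>\frac12$, and Lemma A.3 applies. ∎

### A.6 The Minimax Rates

**Proof of Theorems 3.5 and 3.4(a).** Put $\gamma=p/(6p+3)$, so that $\frac19\le\gamma<\frac16$.

For the upper bound, take $K=\lfloor(16\varepsilon)^{-\gamma}\rfloor$. If $K<2$, then $\varepsilon^{2\gamma}\ge c$, and every rule has risk at most $1$. Otherwise $K^4\le1/\varepsilon\le T$ and $\Sigma\le K^4\varepsilon^p$. Theorem 4.1 then bounds the risk by

$$CK^{-2}\big(1+K^{6p+3}(16\varepsilon)^p\big)\le2CK^{-2},$$

which is of order $\varepsilon^{2\gamma}$.

For the lower bound, apply Proposition A.5 with $K=\max\{384,\lceil(36/\varepsilon)^\gamma\rceil\}$. Then $36^pK^{-6p-3}\le\varepsilon^p$ and $K^{-2}\ge c\,\varepsilon^{2\gamma}$. ∎

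**Proof of Theorem 3.4(c).** The upper bound follows from part (a). For the lower bound, apply Proposition A.6 with $K=\max\{384,\lceil(36/\varepsilon)^{1/7}\rceil\}$. ∎
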